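# A short proof of the correspondence between two linearizations of the Ordered Weighted Average

Claude

*Autonomous unpublished manuscript*

***Abstract*—The Ordered Weighted Average (OWA) with positive, strictly decreasing weights has two standard linearizations. The main theorem of Vo, Baiou, Nguyen and Weng states that their nonnegative dual multipliers can be paired one to one so that paired subproblems have the same solutions. We give a short, self-contained proof. After a change of variables, the multipliers of one formulation are exactly the multipliers of the other that have sorted rows. One exchange on four matrix entries, followed by a rescaling of segments, then gives a bijection that preserves the objective function of the subproblem.**

***Index Terms*—Fair Optimization, Ordered Weighted Averaging, Doubly Stochastic Matrices**

## I. Introduction

In fair combinatorial optimization, a solution imposes costs $v_1,\dots,v_n$ on $n$ agents, and both the size and the distribution of these costs matter. When jobs are assigned to workers, for example, the assignment with the least total load may overload one worker. The OWA objective discourages this by giving larger weights to larger costs.

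Two linearizations of this objective are in common use. The formulation O-MIP is due to Ogryczak and Śliwiński [9], and the formulation C-MIP to Chassein and Goerigk [4]. In either one, fixing the dual multipliers of the added constraints leaves the original problem with new linear costs. Nguyen and Weng [8] built a primal-dual heuristic on these subproblems for O-MIP. Vo et al. [13, Theorem 1] state that the multipliers of the two formulations are in one-to-one correspondence, with corresponding subproblems having the same solutions.

The proof in [13] shows that the two formulations generate the same set of cost vectors. It uses the extreme points of the Birkhoff polytope, an auxiliary transportation problem, four cases and a limit of flows. The shortest arguments we know for this equality of sets are classical. One can invoke the majorization theorem of Hardy, Littlewood and Pólya [5], [7]. One can also compare support functions and apply the separation theorem, which amounts to writing the permutahedron as a Minkowski sum of hypersimplices [10].

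All these arguments leave a further step. Many multipliers can share one cost vector (see Brualdi [3] for the doubly stochastic case), and they still have to be paired. We know of no earlier proof that carries out this pairing. Our proof obtains the equality of sets and the pairing from a single exchange. It needs no theorem on majorization, separation, flows or extreme points. Its only tools are the existence of a maximum on a compact set and one derivative.

The ingredients have precedents. The exchange is a weighted form of Ryser's interchange [11], and Krause [6] combines local moves with a convex potential to prove the Gale–Ryser theorem. Boretsky et al. [2, Section 4.4] use a related move between consecutive hypersimplices for another purpose. The point at which we apply the exchange is a weighted analytic center [12], similar to Barvinok's maximum entropy matrix [1].

This paper contributes the following:

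1) An elementary proof of [13, Theorem 1], with a bijection that depends only on the weights and preserves the cost vector.
2) As a supplement, a direct proof of the estimate in [13, Theorem 2] for a nonnegative, nonzero minimum-sum solution.

Section II recalls the formulations, Section III contains the proofs, and Section IV concludes.

## II. Models

We write $[n]=\{1,\dots,n\}$. In every $n\times n$ matrix, the row index $i$ refers to a component of $\boldsymbol v$ and the column index $k$ to a rank.

### A. OWA-combinatorial optimization

As in [13], fix weights $w_1>\dots>w_n>0$ and a feasible set

$$X=\{(\boldsymbol x,\boldsymbol v):\ \boldsymbol v=\boldsymbol C\boldsymbol x,\ \boldsymbol A\boldsymbol x\le\boldsymbol b,\ \boldsymbol x\in\{0,1\}^m\}.$$

Let $\theta_k(\boldsymbol v)$ be the $k$-th largest component of $\boldsymbol v\in\mathbb R^n$. Over $X$, problem $(Min\text{-}\mathcal P)$ minimizes $\sum_i v_i$, and problem $(Fair\text{-}\mathcal P)$ minimizes

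$$\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v)=\sum_k w_k\theta_k(\boldsymbol v).$$

Put $w_{n+1}=0$ and $w'_k=w_k-w_{k+1}>0$ for $k\in[n]$.

### B. Formulation O-MIP [9]

O-MIP minimizes $\sum_k w'_k(kr_k+\sum_i d_{ik})$ subject to $r_k+d_{ik}\ge v_i$, $d_{ik}\ge0$ and $(\boldsymbol x,\boldsymbol v)\in X$. The dual multipliers of the constraints $r_k+d_{ik}\ge v_i$ range over

$$\mathcal Y=\Big\{\boldsymbol y:\ 0\le y_{ik}\le w'_k\ \ \forall i,k,\quad \sum_i y_{ik}=kw'_k\ \ \forall k\Big\}.$$

These are constraints (7b), (7c) and (7f) of [13]; see Remark 2 about the last one. For $\boldsymbol y\in\mathcal Y$, the subproblem is

$$(P_{\boldsymbol y})\qquad \min_{(\boldsymbol x,\boldsymbol v)\in X}\boldsymbol c^\top\boldsymbol v,\qquad c_i=\sum_k y_{ik}. \tag{1}$$

### C. Formulation C-MIP [4]

C-MIP minimizes $\sum_k\alpha_k+\sum_i\beta_i$ subject to $\alpha_k+\beta_i\ge w_kv_i$ and $(\boldsymbol x,\boldsymbol v)\in X$. Its multipliers range over the set $\mathcal P$ of doubly stochastic matrices, that is, nonnegative matrices whose rows and columns all sum to 1. For $\boldsymbol p\in\mathcal P$, the subproblem is

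$$(P_{\boldsymbol p})\qquad \min_{(\boldsymbol x,\boldsymbol v)\in X}\boldsymbol c^\top\boldsymbol v,\qquad c_i=\sum_k w_kp_{ik}. \tag{2}$$

In (1) and (2), we call $\boldsymbol c$ the *cost vector* of the multiplier.

## III. Theoretical Analysis

### A. Relation Between The Formulations

**Theorem 1:** *Let $w_1>\dots>w_n>0$. There is a bijection $\phi:\mathcal P\to\mathcal Y$, depending only on $\boldsymbol w$, such that $\boldsymbol p$ and $\phi(\boldsymbol p)$ have the same cost vector for every $\boldsymbol p\in\mathcal P$. Hence $(P_{\boldsymbol p})$ and $(P_{\phi(\boldsymbol p)})$ are the same problem, and have the same feasible and optimal solutions.*

We use two lemmas. The first places both sets of multipliers in the polytope

$$\mathcal Q=\Big\{\boldsymbol q\in[0,1]^{n\times n}:\ \sum_i q_{ik}=k\ \ \forall k\Big\}.$$

Define the cost vector of $\boldsymbol q\in\mathcal Q$ by $c_i=\sum_k w'_kq_{ik}$. Call $\boldsymbol q$ *sorted* if $q_{ik}\le q_{i,k+1}$ for all $i$ and all $k<n$.

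**Lemma 1:** *There are cost-preserving bijections from $\mathcal Y$ onto $\mathcal Q$, and from $\mathcal P$ onto the set of sorted matrices of $\mathcal Q$.*

*Proof:* For the first, take $q_{ik}=y_{ik}/w'_k$.

For the second, take $q_{ik}=p_{i1}+\dots+p_{ik}$. This matrix is in $\mathcal Q$ and is sorted. It has the same cost vector as $\boldsymbol p$, because $\sum_{k\ge l}w'_k=w_l$. Conversely, let $\boldsymbol q\in\mathcal Q$ be sorted and put $q_{i0}=0$. The differences $p_{ik}=q_{ik}-q_{i,k-1}$ are nonnegative and have column sums 1. Their row sums are $q_{in}=1$, since the last column of $\boldsymbol q$ sums to $n$. ∎

A *fiber* is the set of all matrices of $\mathcal Q$ with a given cost vector, when this set is nonempty. The fibers are compact and convex, and they partition $\mathcal Q$.

**Lemma 2:** *Every fiber $F$ contains a matrix $\boldsymbol a$ such that all matrices of $F$ sufficiently close to $\boldsymbol a$, including $\boldsymbol a$ itself, are sorted.*

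*Proof:* Call a position $(i,k)$ *free* if $q_{ik}$ is not constant on $F$. Let $\boldsymbol a$ maximize the continuous function

$$f(\boldsymbol q)=\prod_{(i,k)\text{ free}}\big(q_{ik}(1-q_{ik})\big)^{w'_k}$$

over $F$, an empty product being 1. All free entries of $\boldsymbol a$ lie in $(0,1)$. Indeed, choose for each free position two matrices of $F$ that differ there; then $f$ is positive at the average of all the chosen matrices.

We claim that

$$a_{ik}\ge a_{i,k+1}\quad\Longrightarrow\quad a_{ik}=a_{i,k+1}\in\{0,1\}. \tag{3}$$

Suppose that (3) fails for some $i$ and $k<n$. Then $a_{ik}\ge a_{i,k+1}$, $a_{ik}>0$ and $a_{i,k+1}<1$. Column $k+1$ has a larger sum than column $k$, so some other row $j$ satisfies $a_{jk}<a_{j,k+1}$. In rows $i,j$ and columns $k,k+1$ of $\boldsymbol a$, add

$$\epsilon\begin{pmatrix}-1/w'_k&+1/w'_{k+1}\\ +1/w'_k&-1/w'_{k+1}\end{pmatrix}. \tag{4}$$

This keeps the column sums and the cost vector. It lowers only positive entries and raises only entries below 1, so the result lies in $F$ for small $\epsilon>0$. In particular, the four positions are free. The derivative of $\log f$ along (4) at $\epsilon=0$ is therefore

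$$\big[g(a_{i,k+1})-g(a_{ik})\big]+\big[g(a_{jk})-g(a_{j,k+1})\big],\qquad g(t)=\frac1t-\frac1{1-t}.$$

Since $g$ is strictly decreasing on $(0,1)$, the first bracket is nonnegative and the second is positive. This contradicts the choice of $\boldsymbol a$ and proves (3).

Entries of $\boldsymbol a$ equal to 0 or 1 are not free. By (3), each inequality $q_{ik}\le q_{i,k+1}$ is thus either strict at $\boldsymbol a$ or an equality on all of $F$. In both cases it holds on $F$ near $\boldsymbol a$. ∎

*Proof of Theorem 1:* By Lemma 1, it suffices to find, for each fiber $F$, a bijection from the set $S$ of its sorted matrices onto $F$. Both $S$ and $F$ are compact and convex, and both contain the matrix $\boldsymbol a$ of Lemma 2. A half-line starting at $\boldsymbol a$ therefore meets them in segments $[\boldsymbol a,\boldsymbol s]\subseteq[\boldsymbol a,\boldsymbol s']$. By Lemma 2, $\boldsymbol s=\boldsymbol a$ only if $\boldsymbol s'=\boldsymbol a$. So

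$$\boldsymbol a+\tau(\boldsymbol s-\boldsymbol a)\ \longmapsto\ \boldsymbol a+\tau(\boldsymbol s'-\boldsymbol a),\qquad 0\le\tau\le1,$$

is a bijection between the two segments that fixes $\boldsymbol a$. The half-lines cover the space and meet only at $\boldsymbol a$, so these maps combine into a bijection $S\to F$. ∎

**Corollary 1:** *For $w_1>\dots>w_n>0$, the linear relaxations of O-MIP and C-MIP have the same optimal value ($+\infty$ if they are infeasible).*

*Proof:* Substitute $\boldsymbol v=\boldsymbol C\boldsymbol x$ and relax to $\boldsymbol x\in[0,1]^m$. The dual of either relaxation is

$$\max\ -\boldsymbol b^\top\boldsymbol u-\boldsymbol 1^\top\boldsymbol t\quad\text{s.t.}\quad \boldsymbol A^\top\boldsymbol u+\boldsymbol t+\boldsymbol C^\top\boldsymbol c\ge\boldsymbol0,\quad \boldsymbol u,\boldsymbol t\ge\boldsymbol0,$$

where $\boldsymbol c$ is the cost vector of a variable $\boldsymbol y\in\mathcal Y$ (resp. $\boldsymbol p\in\mathcal P$). Both duals are feasible, since $\boldsymbol t$ can be large. They have the same value by Theorem 1, and linear programming duality gives the claim. ∎

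*Remark 1:* Lemmas 1 and 2 of [13] assert only that $\mathcal P$ and $\mathcal Y$ generate the same cost vectors. In our coordinates this says that every fiber contains a sorted matrix, and the proof shrinks to three sentences. Let $\boldsymbol a$ minimize $\sum_{i,k}w'_kq_{ik}^2$ over the fiber. If $a_{ik}>a_{i,k+1}$, choose $j$ with $a_{jk}<a_{j,k+1}$. The move (4) stays in the fiber and has derivative $2(a_{i,k+1}-a_{ik})+2(a_{jk}-a_{j,k+1})<0$, a contradiction.

*Remark 2:* The sentence defining $\mathcal Y$ in [13] lists only (7b) and (7c). The sign constraint (7f), which appears in the dual program and in Section IV of that paper, must be included, since the theorem is false without it. Take $\boldsymbol w=(4,2,1)$. The matrix $\boldsymbol y$ with rows $(2,1,1)$, $(2,1,1)$, $(-2,0,1)$ satisfies (7b) and (7c), and has cost vector $(4,4,-1)$. If the feasible vectors $\boldsymbol v$ are $\boldsymbol 0$ and $(0,0,1)$, then $(P_{\boldsymbol y})$ selects the second, while every $(P_{\boldsymbol p})$ selects the first.

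### B. Quality estimation for the optimal solution of $(Min\text{-}\mathcal P)$

The second theorem of [13] is independent of the first. It can be proved without either formulation.

**Theorem 2:** *Let $w_1>\dots>w_n>0$. Let $\overline{\boldsymbol v}$ be optimal for $(Min\text{-}\mathcal P)$ and $\boldsymbol v^*$ be optimal for $(Fair\text{-}\mathcal P)$. Suppose that $\overline{\boldsymbol v}$ is nonnegative and nonzero. With $W=\sum_k w_k$ and $\sigma=\sum_i\overline v_i$,*

$$\mathrm{OWA}_{\boldsymbol w}(\overline{\boldsymbol v})\le\min\Big(\frac{nw_1}{W},\ \frac{n\theta_1(\overline{\boldsymbol v})}{\sigma}\Big)\,\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v^*).$$

*Proof:* Chebyshev's sum inequality reads

$$n\,\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v^*)-W\sum_i v_i^*=\sum_{k<l}(w_k-w_l)\big(\theta_k(\boldsymbol v^*)-\theta_l(\boldsymbol v^*)\big)\ge0.$$

As $\sum_i v^*_i\ge\sigma$, we get $\mathrm{OWA}_{\boldsymbol w}(\boldsymbol v^*)\ge W\sigma/n>0$. Bounding term by term gives $\mathrm{OWA}_{\boldsymbol w}(\overline{\boldsymbol v})\le\min(w_1\sigma,\,W\theta_1(\overline{\boldsymbol v}))$. Dividing the second estimate by the first finishes the proof. ∎

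*Remark 3:* The hypothesis on $\overline{\boldsymbol v}$ is not stated in [13], but inequality (18) there relies on nonnegativity, and the constant is undefined when $\sigma=0$. The bound in [13] carries an extra integrality-gap factor $r\ge1$, which Theorem 2 shows to be unnecessary. The ratio itself is not new: [13, Remark 1] traces it to [8].

## IV. Conclusion

For positive, strictly decreasing weights, taking partial sums identifies the multipliers of C-MIP with the normalized multipliers of O-MIP that have sorted rows. Among the multipliers with a given cost vector, one exchange shows that these two sets agree near a central point. Rescaling the segments from that point gives the one-to-one correspondence stated in [13]. We make no claim that this bijection is continuous as the cost vector varies, and the theorem does not require it.
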